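# A WILKS THEOREM WITHOUT NONDEGENERACY FOR MULTISAMPLE U-STATISTICS AND MULTISTAGE OPTIMALITY GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multisample single replication procedure bounds the optimality gap of a multistage policy through a normal approximation to a multisample U-statistic. We show that it can fail: in a linear-quadratic control problem with a long horizon, its asymptotic coverage is about 78% at the nominal 95% level. We then prove that empirical likelihood, with its usual $\chi_1^2$ calibration, needs no normal limit. For every fixed square-integrable kernel, with any number of samples, any degree and any order of degeneracy, its one-sided bounds are asymptotically valid at all levels of at least 90%, provided the sample sizes have asymptotically equivalent logarithms. The interval width is at most of the order of the true standard deviation. The result covers other smooth divergences and dissociated exchangeable arrays, and a larger radius covers arbitrary sample sizes. Under stagewise independence and finite variance, it yields gap bounds for any policy class whose optimum is attained.

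## 1 INTRODUCTION

In multistage stochastic optimization, an agent alternates between making decisions and observing random outcomes, and seeks a policy with small expected cost. When the outcome distributions are known only through data, one needs a confidence bound on how far a proposed policy is from optimal. For one or two stages, such bounds come from batching (Mak, Morton, and Wood 1999) or the single replication procedure (SRP) of Bayraksan and Morton (2006). For more stages with independent randomness, Yan and Lam (2024) observe that the empirical objective is a multisample U-statistic. They use this to propose a multisample single replication procedure (MSRP) for parameterized policies.

This paper concerns an obstacle that SRP does not face, namely *degeneracy*. A sample mean with zero asymptotic variance is constant. A U-statistic with zero first-order variance still fluctuates, and its limit is a polynomial in Gaussian variables whose degree and coefficients are unknown to the user. We show that MSRP can then undercover, so that the coverage guarantee in Theorem 7 of Yan and Lam (2024) needs an additional hypothesis.

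The same obstacle arises throughout inference for U-statistics. Empirical likelihood (Owen 1988) reports the range of an estimator over small reweightings of the data, and its Wilks theorem says that a $\chi_1^2$ quantile is the right reweighting budget. The standard justification is a linearization with nonzero variance. This is so for U-statistics (Wood, Do, and Broom 1996; Jing, Yuan, and Zhou 2009), for stochastic optimization (Lam and Zhou 2017; Duchi, Glynn, and Namkoong 2021), and for simulation with several input distributions (Lam and Qian 2017). Under degeneracy one usually changes the method, for instance to a bootstrap tailored to the order of degeneracy (Arcones and Giné 1992), subsampling with an estimated rate (Bertail, Politis, and Romano 1999), or an adaptive bootstrap (Menzel 2021).

Three recent works are closest to our question. Chiang, Matsushita, and Otsu (2021) modify jackknife empirical likelihood so that it keeps a chi-squared limit for degenerate multiway arrays, assuming that the non-Gaussian term is negligible. LeMinh (2026) characterizes when Gaussian critical values remain uniformly valid for U-statistics of exchangeable arrays. Bei and Navjeevan (2026) show that a minimum-distance test keeps its chi-squared critical value near a first-order degeneracy, for a two-dimensional parameter under geometric conditions. In general, likelihood ratio and Wald statistics have nonstandard limits at singular points (Drton 2009; Drton and Xiao 2016), and Wald tests can over-reject there (Dufour, Renault, and Zinde-Walsh 2025).

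Our main result, Theorem 2, is that *ordinary empirical likelihood needs no modification*. Fix a square-integrable kernel, and let the sample sizes grow with asymptotically equivalent logarithms. Then the standard calibration is asymptotically valid at all one-sided levels of at least 90%, whatever the number of samples, the degree, or the order of degeneracy. The width adapts to the unknown rate of convergence, with no pretest or tuning parameter. We prove this for dissociated exchangeable arrays, so it also applies to multiway clustered means and to subgraph densities of graphon networks. For multistage problems it gives gap bounds without parameterization, compactness or continuity of the policy class. Our guarantees hold for each fixed distribution and horizon. Unlike those of LeMinh (2026) and Bei and Navjeevan (2026), they are not uniform over distributions.

The proof has three steps. First, reweighting the data translates the Gaussian argument of the limiting polynomial. Coverage therefore holds when a Gaussian point is close to the zero set of that polynomial. Second, the polynomial is always an eigenfunction of an Ornstein–Uhlenbeck operator. For comparable sample sizes, degeneracy forces its eigenvalue to be at least 2. Third, an eigenvalue of 2 is just enough to make the relevant one-sided distance lighter-tailed than a standard normal variable beyond the 90% quantile, in every dimension.

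Section 2 introduces the multistage problem and the counterexample. Section 3 defines reweighted U-statistics and recalls their orthogonal expansion. Section 4 states and proves the main theorem. Section 5 derives the gap bounds.

## 2 OPTIMALITY GAPS IN MULTISTAGE STOCHASTIC OPTIMIZATION

Let $\xi^{(1)},\dots,\xi^{(c)}$ be independent random elements of standard Borel spaces, revealed in order. Let $\Theta$ be a class of nonanticipative policies, and let $h(\theta;\xi^{(1)},\dots,\xi^{(c)})$ be the cost of policy $\theta$, with mean $\mu(\theta)$. The optimality gap of a fixed candidate $\hat\theta\in\Theta$ is
$$G=\mu(\hat\theta)-\inf_{\theta\in\Theta}\mu(\theta).$$

We have $N_k$ i.i.d. observations of stage $k$, independent across stages. Write $\mathbf N=(N_1,\dots,N_c)$ and $n=\min_kN_k$. Unless stated otherwise, limits are taken along a sequence of vectors $\mathbf N$ with $n\to\infty$ and $c$ fixed. The standard normal distribution function is $\Phi$.

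Put $\Delta(\theta;\cdot)=h(\hat\theta;\cdot)-h(\theta;\cdot)$, and let $\Delta_{\mathbf N}(\theta)$ be its average over all $\prod_kN_k$ combinations of observations. Let $\Delta_{k,i}(\theta)$ be the average over the combinations that use observation $i$ at stage $k$, and set
$$\hat\sigma_1^2(\theta)=\sum_{k=1}^c\frac1{N_k^2}\sum_{i=1}^{N_k}\big(\Delta_{k,i}(\theta)-\Delta_{\mathbf N}(\theta)\big)^2. \tag{1}$$
With $\theta_{\mathbf N}$ a maximizer of $\Delta_{\mathbf N}$ and $z=\Phi^{-1}(1-\alpha)$, MSRP returns
$$G^{\rm MSRP}=\Delta_{\mathbf N}(\theta_{\mathbf N})+z\,\hat\sigma_1(\theta_{\mathbf N}).$$
Theorem 7 of Yan and Lam (2024) asserts asymptotic coverage of at least $1-\alpha$ under proportional sample sizes, a compact $\Theta$, continuous costs and a moment condition. The next example meets all of these conditions.

**Example 1** (Linear-Quadratic Control) Let each $\xi^{(k)}$ be uniform on $\{-1,1\}$, and let $N_k=n$ for all $k$. The state follows $x_0=0$ and $x_k=x_{k-1}-\theta x_{k-1}+\xi^{(k)}$, with feedback gain $\theta\in\Theta=\{0,1\}$. The cost is $x_c^2$, where $c\ge2$, and the candidate is $\hat\theta=0$.

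**Proposition 1** (Undercoverage of MSRP) In Example 1, for every $\alpha\in(0,0.1]$,
$$\lim_{c\to\infty}\lim_{n\to\infty}\mathbb P(G\le G^{\rm MSRP})=2\Phi\big(z-\sqrt{z^2+1}\big)<1-\alpha.$$
The limit is about $0.779$ for $\alpha=0.05$ and about $0.837$ for $\alpha=0.01$.

*Proof.* Policy 1 costs exactly 1, so $\Delta(1;\xi)=c-1+\sum_{k\ne l}\xi^{(k)}\xi^{(l)}$ and $G=c-1$. With probability tending to one, $\theta_{\mathbf N}=1$. Let $Z_k$ be $\sqrt n$ times the sample mean of stage $k$, and let $S=\sum_kZ_k$. Then
$$n(\Delta_{\mathbf N}(1)-G)=S^2-\sum_kZ_k^2,\qquad n^2\hat\sigma_1^2(1)=4\sum_k\Big(1-\frac{Z_k^2}n\Big)(S-Z_k)^2.$$
In the limit the $Z_k$ are independent standard normals. Write $S=\sqrt c\,W$ and $\sum_kZ_k^2=W^2+V$, where $W\sim\mathcal N(0,1)$ and $V\sim\chi^2_{c-1}$ are independent. The coverage converges to
$$\mathbb P\Big((c-1)W^2-V+2z\sqrt{(c-1)^2W^2+V}\ge0\Big).$$
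The boundary event is null because the expression is strictly increasing in $|W|$. Dividing by $c-1$ and letting $c\to\infty$ gives $\mathbb P(W^2-1+2z|W|\ge0)=2\Phi(-b)$, where $b=\sqrt{z^2+1}-z\in[e^{-z},1]$.

By concavity, $1-2\Phi(-b)\ge(2\Phi(1)-1)b\ge0.68e^{-z}$. Since $z\ge1$, we also have $\alpha\le(2\pi)^{-1/2}e^{-z^2/2}\le0.66e^{-z}$. This proves the strict inequality. □

The analysis of SRP disposes of zero variance by noting that the cost difference is then constant. That step has no multisample analogue. One could restore coverage by adding a slack such as $n^{-3/4}$, but the slack is arbitrary and has the wrong order in every degenerate problem. We show that reweighting supplies a sufficient margin of the right order.

## 3 BACKGROUND ON REWEIGHTED MULTISAMPLE U-STATISTICS

### 3.1 Arrays and Weights

A *unit* is a pair $j=(k,i)$ with $k\le c$ and $i\le N_k$, and $k$ is its *stage*. The *type* of a set of units is the vector counting its units in each stage. Fix a vector $\mathbf m$ of positive integers, and let $M=\sum_km_k$. The letter $I$ always denotes a set of type $\mathbf m$, and $\operatorname{ave}_I$ is the average over all such sets.

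**Definition 1** (Kernel Array) Let $\omega_J$ be independent uniform variables on $[0,1]$, one for each nonempty set $J$ of units. A kernel array is a family
$$Y_I=\kappa\big((\omega_J)_{\emptyset\ne J\subset I}\big),$$
where $\kappa$ is a fixed square-integrable function that is invariant under stage-preserving permutations of $I$. We write
$$\mu=\mathbb EY_I,\qquad U_{\mathbf N}=\operatorname{ave}_IY_I,\qquad\sigma_{\mathbf N}^2=\operatorname{Var}U_{\mathbf N}.$$

If $\kappa$ uses only the variables attached to single units, then $U_{\mathbf N}$ is a general multisample U-statistic of degree $\mathbf m$. Section 2 is the case $\mathbf m=(1,\dots,1)$. The other variables can represent simulation noise, cell effects in clustered data, or edges in a network. Definition 1 is the Aldous–Hoover form of a dissociated exchangeable array (Kallenberg 2005).

Fix a convex function $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1+t)=t^2+o(t^2)$ as $t\to0$. Empirical likelihood uses $\phi(t)=2(t-1-\log t)$, and the chi-squared divergence uses $\phi(t)=(t-1)^2$. For a vector $w$ indexed by units, write $w^J=\prod_{j\in J}w_j$. The Euclidean norm is $\|\cdot\|$.

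**Definition 2** (Reweighting Interval) For $z>0$, let
$$\mathcal W_z=\Big\{w\ge0:\ \sum_{i=1}^{N_k}w_{(k,i)}=N_k\text{ for each }k,\ \ \sum_j\phi(w_j)\le z^2\Big\},\qquad U_{\mathbf N}(w)=\frac{\operatorname{ave}_Iw^IY_I}{\operatorname{ave}_Iw^I}.$$
The reweighting interval is $\mathcal I_z=\{U_{\mathbf N}(w):w\in\mathcal W_z\}$. Its infimum and supremum are $U^-$ and $U^+$.

By convexity, $\phi(1+t)$ is at least a positive multiple of $\min(t^2,|t|)$. Hence there is a constant $R=R(z,\phi)$ such that
$$\|w-1\|\le R\quad\text{for all }w\in\mathcal W_z. \tag{2}$$
Lemma 4 below shows that the denominator of $U_{\mathbf N}(w)$ is positive on $\mathcal W_z$ for large $n$. Since $\mathcal W_z$ is convex, $\mathcal I_z$ is then an interval.

The following condition is weaker than proportional growth, and is vacuous when $c=1$.

**Assumption 1** For all $k$ and $l$, $\log N_k/\log N_l\to1$.

### 3.2 Orthogonal Expansion

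We use the expansion of Janson and Nowicki (1991), in hypergraph form. Let $e_0=1$ and $e_l(t)=\sqrt2\cos(\pi lt)$ for $l\ge1$. These functions form a bounded orthonormal basis of $L^2[0,1]$.

**Definition 3** (Pattern) A pattern $\Gamma$ is a finite set of vertices $x$, each with a stage $k(x)$, together with distinct nonempty subsets, called edges, that cover the vertices. Each edge $E$ has a label $l(E)\ge1$. Isomorphisms preserve stages, edges and labels, and $\operatorname{aut}\Gamma$ is the number of automorphisms. Connected components are those of the hypergraph. Types are defined as for sets of units.

All maps $\iota$ from vertices to units are understood to preserve stages. Put
$$N^\Gamma=\prod_{x\in\Gamma}N_{k(x)},\qquad e_\Gamma(\iota)=\prod_Ee_{l(E)}(\omega_{\iota(E)}),\qquad S_\Gamma(w)=\frac1{\sqrt{N^\Gamma}}\sum_{\iota\text{ injective}}w^{\iota(\Gamma)}e_\Gamma(\iota).$$
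Write $S_\Gamma=S_\Gamma(1)$, with $S_\emptyset=1$. The distinct products $e_\Gamma(\iota)$ with $\iota$ injective are orthonormal, and each arises from exactly $\operatorname{aut}\Gamma$ maps.

Expand $Y_I-\mu$ in these products. By symmetry, the coefficient $b_\Gamma$ of a product depends only on the isomorphism class of its pattern. Let $g_J$ be the sum of the terms whose set of units is exactly $J$. Then $Y_I-\mu=\sum_{\emptyset\ne J\subset I}g_J$, and the $g_J$ are orthogonal.

Let $p(J)$ be the fraction of sets $I$ that contain $J$. For $J$ of type $\mathbf s$ it equals $p_{\mathbf s}=\prod_k(m_k)_{s_k}/(N_k)_{s_k}$, in falling factorials. With $A_J=p(J)g_J$, we have
$$U_{\mathbf N}-\mu=\sum_JA_J,\qquad\sigma_{\mathbf N}^2=\sum_J\mathbb EA_J^2.$$
When $\sigma_{\mathbf N}>0$, grouping the terms by isomorphism class gives
$$\frac1{\sigma_{\mathbf N}}\sum_JA_Jw^J=\sum_{\Gamma\neq\emptyset}\beta_{\Gamma,\mathbf N}\frac{S_\Gamma(w)}{\sqrt{\operatorname{aut}\Gamma}},\qquad\beta_{\Gamma,\mathbf N}=\frac{b_\Gamma\,p_{\mathbf s}}{\sigma_{\mathbf N}}\sqrt{\frac{N^\Gamma}{\operatorname{aut}\Gamma}}, \tag{3}$$
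where $\mathbf s\le\mathbf m$ is the type of $\Gamma$. The share of $\sigma_{\mathbf N}^2$ contributed by $\Gamma$ is $(1+o(1))\beta^2_{\Gamma,\mathbf N}$. Within a given type, the proportions among these shares do not depend on $\mathbf N$.

## 4 COVERAGE UNDER ARBITRARY DEGENERACY

We now state the main result. If $Y_I$ is almost surely constant, then $\mathcal I_z=\{\mu\}$, so we leave that case aside.

**Theorem 2** (Wilks Theorem without Nondegeneracy) Consider a fixed kernel array with $\operatorname{Var}Y_I>0$, and fix $z>0$.

(a) If Assumption 1 holds and $z\ge z_0:=\Phi^{-1}(0.9)$, then
$$\limsup\mathbb P(U^+\le\mu)\le1-\Phi(z),\qquad\limsup\mathbb P(U^-\ge\mu)\le1-\Phi(z).$$
In particular, $\liminf\mathbb P(\mu\in\mathcal I_z)\ge\mathbb P(\chi_1^2\le z^2)$.

(b) With no condition on the relative sample sizes,
$$\limsup\big[\mathbb P(U^+\le\mu)+\mathbb P(U^-\ge\mu)\big]\le\operatorname{sech}^2z.$$

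(c) For large $n$, $\mathbb E(U^+-U^-)^2\le K\sigma_{\mathbf N}^2$, where $K$ depends only on $\mathbf m$, $z$ and $\phi$.

(d) If the first-order terms dominate, meaning $\sum_j\mathbb EA_{\{j\}}^2/\sigma_{\mathbf N}^2\to1$, then $U^\pm=U_{\mathbf N}\pm z\sigma_{\mathbf N}+o_{\mathbb P}(\sigma_{\mathbf N})$, and both one-sided error probabilities converge to $1-\Phi(z)$.

Part (d) is the classical regime, and it shows that the bound in (a) is attained. By (b), replacing $1.96$ with $2.18$ gives a two-sided 95% interval for arbitrarily unbalanced samples.

Some restriction on the level in (a) is necessary. Take one sample of uniform signs, $Y_{\{i,i'\}}=\xi_i\xi_{i'}$ and $\phi(t)=(t-1)^2$. On $\mathcal W_z$,
$$\sum_{i\ne i'}w_iw_{i'}\xi_i\xi_{i'}=\Big(\sum_iw_i\xi_i\Big)^2-\sum_iw_i^2\le\Big(\Big|\sum_i\xi_i\Big|+z\sqrt n\Big)^2-n.$$
For $z<1$, the limiting error probability of $U^+$ is therefore at least $2\Phi(1-z)-1$. This exceeds $0.36$ when the nominal error is $0.3$.

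### 4.1 Distance to the Nodal Set of an Eigenfunction

Let $Z$ be a standard normal vector in $\mathbb R^d$. We use two published facts.

* **Anticoncentration** (Carbery and Wright 2001). If $f$ is a polynomial of degree at most $M$ with $\mathbb Ef(Z)^2=1$, then $\mathbb P(|f(Z)|\le t)\le K_0Mt^{1/M}$ for all $t>0$, where $K_0$ is an absolute constant.
* **Gaussian isoperimetry** (Borell 1975). If a Borel set has standard Gaussian measure at least $\Phi(s)$, then its Euclidean $t$-neighborhood has measure at least $\Phi(s+t)$.

Given numbers $\nu_i\ge1$ and $0\le a_i\le\nu_i$, define
$$\|v\|_*^2=\sum_{i=1}^d\frac{v_i^2}{\nu_i},\qquad\mathcal L=\sum_{i=1}^da_i(\partial_i^2-x_i\partial_i).$$
The next proof uses the test-function method of Agmon (1982). Funano and Sakurai (2019) prove exponential concentration around nodal sets on closed manifolds. Here we need a Gaussian version whose constants allow a comparison with the normal tail.

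**Proposition 3** (Nodal Distance) Let $f$ be a polynomial of degree at most $M$ with $\mathbb Ef(Z)^2=1$ and $\mathcal Lf=-\lambda f$, where $\lambda>0$. For $\varepsilon\in(0,1)$, set
$$\rho(x)=\inf\{\|v\|_*:f(x+v)\ge\varepsilon\},\qquad\delta(\varepsilon)=3K_0M\varepsilon^{1/(2M)}+2\sqrt\varepsilon.$$

(i) For every $z>0$,
$$\mathbb P(\rho(Z)\ge z)\le\mathbb P(f(Z)<0)\operatorname{sech}^2(\sqrt\lambda z)+\delta(\varepsilon).$$

(ii) Suppose that $\lambda\ge3$, or that $\lambda=2$ and $\mathbb Ef(Z)^4\le15$. If $\delta(\varepsilon)\le10^{-4}$, then $\mathbb P(\rho(Z)\ge z)\le1-\Phi(z)$ for all $z\ge z_0$.

*Proof.* (i) Write $\langle g,g'\rangle_a=\sum_ia_i\,\partial_ig\,\partial_ig'$, and define
$$\tau=\min(\rho,z),\qquad\psi=\sinh(\sqrt\lambda\,\tau),\qquad y=2\varepsilon-f,\qquad\zeta=\frac{\psi^2}{\max(y,\varepsilon)}.$$
The function $\tau$ is 1-Lipschitz for $\|\cdot\|_*$, so $\sum_i\nu_i(\partial_i\tau)^2\le1$ almost everywhere. Its gradient vanishes almost everywhere on $\{\tau=0\}\cup\{\tau=z\}$. Thus
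$$\langle\psi,\psi\rangle_a\le\lambda(1+\psi^2)\mathbf 1\{0<\rho<z\}\quad\text{a.e.} \tag{4}$$

On the open set $\{\rho>0\}=\{f<\varepsilon\}$ we have $\zeta=\psi^2/y$, and completing the square gives
$$\langle\zeta,y\rangle_a=2\frac\psi y\langle\psi,y\rangle_a-\frac{\psi^2}{y^2}\langle y,y\rangle_a\le\langle\psi,\psi\rangle_a.$$
Off this set $\zeta=0$, so $\langle\zeta,y\rangle_a=0$ almost everywhere there.

The function $\zeta$ is bounded and locally Lipschitz, and its gradient grows at most polynomially. Gaussian integration by parts therefore applies. Using $\mathcal Ly=\lambda f$, $-f=y-2\varepsilon$ and $\zeta y=\psi^2$, we get
$$\mathbb E\langle\psi,\psi\rangle_a\ge\mathbb E\langle\zeta,y\rangle_a=-\mathbb E[\zeta\mathcal Ly]=\lambda\,\mathbb E[\psi^2-2\varepsilon\zeta].$$
Combine this with (4) and cancel $\mathbb E[\psi^2;\rho<z]$ to obtain
$$\sinh^2(\sqrt\lambda z)\,\mathbb P(\rho\ge z)\le\mathbb P(0<\rho<z)+2\varepsilon\,\mathbb E\zeta.$$
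Adding $\mathbb P(\rho\ge z)$ to both sides gives
$$\cosh^2(\sqrt\lambda z)\,\mathbb P(\rho\ge z)\le\mathbb P(f<\varepsilon)+2\varepsilon\,\mathbb E\zeta.$$

If $\zeta>0$ and $|f|>\sqrt\varepsilon$, then $y>\sqrt\varepsilon$. Hence
$$2\varepsilon\zeta\le\sinh^2(\sqrt\lambda z)\big(2\cdot\mathbf 1\{|f|\le\sqrt\varepsilon\}+2\sqrt\varepsilon\big).$$
Also $\mathbb P(f<\varepsilon)\le\mathbb P(f<0)+\mathbb P(|f|\le\sqrt\varepsilon)$. Anticoncentration now proves (i).

(ii) We first treat $z=z_0$, noting that $z_0>1.2815$. If $\lambda\ge3$, then $\operatorname{sech}^2(\sqrt\lambda z_0)<0.05$.

Suppose $\lambda=2$. The eigenvalue equation gives $\mathbb Ef=0$. By Hölder's inequality,
$$15^{-1/2}\le\mathbb E|f|=2\,\mathbb Ef^+\le2\,\mathbb P(f>0)^{1/2},$$
so $\mathbb P(f<0)\le59/60$. Since $\cosh(\sqrt2z_0)>3.14$,
$$\mathbb P(f<0)\operatorname{sech}^2(\sqrt2z_0)<\frac{59}{60\cdot3.14^2}<0.0998.$$

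In both cases (i) yields $\mathbb P(\rho<z_0)\ge0.9=\Phi(z_0)$. Now let $z>z_0$. Because $\|v\|_*\le\|v\|$, the set $\{\rho<z\}$ contains the Euclidean $(z-z_0)$-neighborhood of $\{\rho<z_0\}$. Isoperimetry gives $\mathbb P(\rho<z)\ge\Phi(z)$. □

### 4.2 Estimates Uniform in the Weights

The weights will depend on the data, so we need error bounds that hold for all weights at once. Write
$$T(w)=\operatorname{ave}_Iw^I(Y_I-\mu),\qquad B(w)=\operatorname{ave}_Iw^I,$$
so that $U_{\mathbf N}(w)-\mu=T(w)/B(w)$.

**Lemma 4** Fix $R>0$, and take suprema over $\|w-1\|\le R$.

(i) For any orthogonal random variables $A'_J$ indexed by sets of at most $M$ units,
$$\mathbb E\sup_w\Big(\sum_JA'_Jw^J\Big)^2\le2^Me^{R^2}\sum_J\mathbb E(A'_J)^2.$$

(ii) With implied constants depending only on $\mathbf m$ and $R$,
$$\mathbb E\sup_w\Big(T(w)-\sum_JA_Jw^J\Big)^2=O(\sigma_{\mathbf N}^2/n),\qquad\sup_w|B(w)-1|=O(n^{-1/2}).$$

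*Proof.* Put $u=w-1$, so that $w^J=\sum_{L\subset J}u^L$. Since $\sum_L(u^L)^2=\prod_j(1+u_j^2)\le e^{R^2}$, any coefficients $x_L$ satisfy
$$\Big(\sum_Lx_Lu^L\Big)^2\le e^{R^2}\sum_Lx_L^2. \tag{5}$$
For (i), take $x_L=\sum_{J\supset L}A'_J$ and use orthogonality. Each $J$ is counted at most $2^M$ times.

For (ii), we have $T(w)=\sum_Lu^L\sum_Jp(J\cup L)g_J$. The terms with $L\subset J$ add up to $\sum_JA_Jw^J$. By (5) and orthogonality, the expected squared supremum of the rest is at most
$$2^Me^{R^2}\sum_J\mathbb Eg_J^2\sum_{L\ne\emptyset,\ L\cap J=\emptyset}p(J\cup L)^2.$$
There are at most $\prod_kN_k^{t_k}$ sets $L$ of type $\mathbf t$. For each of them, $p(J\cup L)=O\big(p(J)\prod_kN_k^{-t_k}\big)$. Only types $0\ne\mathbf t\le\mathbf m$ contribute, so the inner sum is $O(p(J)^2/n)$. This proves the first estimate. The same count applied to $B(w)-1=\sum_{L\ne\emptyset}p(L)u^L$ proves the second. □

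### 4.3 Reweighting as a Gaussian Shift

The unweighted limits in this subsection are classical (Rubin and Vitale 1980; Janson and Nowicki 1991). We derive them together with their weighted versions from one counting lemma.

Let $\Lambda$ be a pattern. A partition $\pi$ of its vertices is *admissible* if each block has a single stage and contains at most one vertex from each component. Define
$$S(\Lambda,\pi)=(N^\Lambda)^{-1/2}\sum_\iota e_\Lambda(\iota),$$
where the sum is over maps that give two vertices the same unit exactly when they share a block. Call $\pi$ a *matching* if it pairs off some components by isomorphisms, leaving every other vertex as a singleton.

**Lemma 5** Let $\pi$ be admissible. If $\pi$ is a matching whose unpaired components form the pattern $\Gamma$, then $S(\Lambda,\pi)-S_\Gamma\to0$ in $L^2$. If $\pi$ is not a matching, then $S(\Lambda,\pi)\to0$ in $L^2$.

*Proof.* The sum runs over injective assignments of units to blocks. Project each edge to its set of blocks, and multiply the factors of edges with the same projection. Each resulting factor is a bounded function of one variable $\omega_J$, and different factors use different variables. Write each factor as its mean plus a centered part, and expand the product.

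Fix a nonzero term of this expansion. Call a block *active* if it lies in a projected edge that carries a centered part. The summand depends only on the units assigned to active blocks. Two summands are orthogonal unless these units form the same set. Hence the $L^2$ norm of the term is at most a constant times
$$\prod_{Q\text{ active}}N_{k(Q)}^{(1-|Q|)/2}\prod_{Q\text{ inactive}}N_{k(Q)}^{1-|Q|/2},$$
where $Q$ ranges over blocks and $k(Q)$ is the stage of $Q$.

By admissibility, the projection is injective on each component. An edge through a singleton block therefore shares its projection with no other edge, and its factor has mean zero. So every singleton is active, and all exponents above are nonpositive. The term tends to zero unless every block is a singleton or an inactive pair.

Suppose this last condition holds. Let $\{x,x'\}$ be a pair, and let $E$ be an edge through $x$. The factor at the projection of $E$ must have a nonzero mean. Any other edge with this projection contains $x'$, and there is at most one such edge. By orthonormality there is exactly one, and it has the same label as $E$. All vertices of $E$ are thus paired with vertices of that edge. The same holds with $x$ and $x'$ exchanged. By connectedness, $\pi$ pairs their two components by an isomorphism. Hence $\pi$ is a matching.

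For a matching, the only surviving term replaces every doubled edge by its mean, which is 1. This term equals $(1+o(1))S_\Gamma$, and $S_\Gamma$ is bounded in $L^2$. □

Fix a finite collection $\mathcal C$ of nonisomorphic connected patterns. For $C\in\mathcal C$, let $\nu_C$ be its number of vertices. Set
$$Z_{\mathbf N}=\big(S_C/\sqrt{\operatorname{aut}C}\big)_{C\in\mathcal C},\qquad D=\operatorname{diag}(\sqrt{\nu_C}).$$
If $\Gamma$ consists of $q_C$ copies of each $C\in\mathcal C$, define
$$H_\Gamma(x)=\prod_{C\in\mathcal C}\frac{\mathrm{He}_{q_C}(x_C)}{\sqrt{q_C!}},$$
where $\mathrm{He}_q$ is the monic Hermite polynomial for the standard normal law. The $H_\Gamma$ are orthonormal under standard Gaussian measure.

**Lemma 6** (Shift) The vector $Z_{\mathbf N}$ converges in distribution to a standard normal vector. For each $t\in\mathbb R^{\mathcal C}$, there are data-dependent weights $w(t)$ with $\|w(t)-1\|\to\|t\|$ in probability such that, for every pattern $\Gamma$ with components in $\mathcal C$,
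$$\frac{S_\Gamma(w(t))}{\sqrt{\operatorname{aut}\Gamma}}=H_\Gamma(Z_{\mathbf N}+Dt)+o_{\mathbb P}(1). \tag{6}$$
If $\|t\|<z$, then $U_{\mathbf N}(w(t))\in\mathcal I_z$ with probability tending to one.

*Proof.* *Step 1: the unweighted limit.* A product of statistics $S_\Gamma$ is a sum of terms $S(\Lambda,\pi)$. Here $\Lambda$ is the disjoint union of the patterns, and $\pi$ never joins two vertices from the same factor.

Apply Lemma 5 to a product of connected patterns and take expectations. Since $\mathbb ES_\Gamma=0$ for $\Gamma\ne\emptyset$, only matchings that pair all components contribute. Two copies of $C$ can be paired in $\operatorname{aut}C$ ways. Thus the mixed moments of $Z_{\mathbf N}$ converge to the standard normal moments given by Wick's formula. This proves convergence in distribution.

Lemma 5 also gives
$$S_CS_\Gamma=S_{\Gamma+C}+q_C(\operatorname{aut}C)S_{\Gamma-C}+o_{\mathbb P}(1),$$
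where $\Gamma\pm C$ adds or removes one copy of $C$. Compare this with $x\,\mathrm{He}_q=\mathrm{He}_{q+1}+q\,\mathrm{He}_{q-1}$. Induction on the number of components yields
$$S_\Gamma=\prod_C(\operatorname{aut}C)^{q_C/2}\,\mathrm{He}_{q_C}(Z_{\mathbf N,C})+o_{\mathbb P}(1). \tag{7}$$

*Step 2: the weights.* For a vertex $x$ of $C$ and a unit $j$, let
$$d_j^{C,x}=\frac1{\sqrt{N^C}}\sum_{\iota\text{ injective},\ \iota(x)=j}e_C(\iota),\qquad u=\sum_{C\in\mathcal C}\frac{t_C}{\sqrt{\nu_C\operatorname{aut}C}}\sum_{x\in C}d^{C,x},$$
and set $w(t)=1+u$.

By Lemma 5, $\sum_jd_j^{C,x}d_j^{C',x'}$ converges to the number of isomorphisms from $C$ to $C'$ that send $x$ to $x'$. Summed over $x$ and $x'$, this number is $\nu_C\operatorname{aut}C$ if $C=C'$, and zero otherwise. Hence $\|u\|^2\to\|t\|^2$ in probability.

Every partition arising in $\sum_j(d_j^{C,x})^4$ has a block of size four. This sum therefore tends to zero, and $\max_j|u_j|\to0$ in probability.

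Finally, $d^{C,x}$ is supported on one stage and sums to $S_C$. The sum of $u$ over each stage is thus $O_{\mathbb P}(1)$. Rescale $w(t)$ within each stage $k$ to have sum $N_k$. This moves it by $O_{\mathbb P}(n^{-1/2})$ in norm and leaves $U_{\mathbf N}(w(t))$ unchanged. The divergence of the rescaled weights converges to $\|t\|^2$. This proves the last assertion of the lemma.

*Step 3: the shift.* In $S_\Gamma(1+u)$, expand $\prod_{y\in\Gamma}(1+u_{\iota(y)})$ and substitute the definition of $u$. Each term selects a set of vertices $y$ of $\Gamma$, and attaches to each a new copy of some $C_y\in\mathcal C$ at a vertex $x_y$. It is a sum over maps of the disjoint union that are injective on $\Gamma$ and on each $C_y$, and satisfy $\iota(x_y)=\iota(y)$.

By Lemma 5, the surviving partitions pair each $C_y$ isomorphically with the component of $\Gamma$ containing $y$. These components must be distinct. No other pairing is possible, because the maps are injective on $\Gamma$.

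For a component isomorphic to $C$, there are $\nu_C\operatorname{aut}C$ choices of $y$, $x_y$ and the isomorphism. Removing this component therefore carries the total coefficient $t_C\sqrt{\nu_C\operatorname{aut}C}$. Consequently,
$$S_\Gamma(1+u)=\sum_{0\le r_C\le q_C}\ \prod_C\binom{q_C}{r_C}\big(t_C\sqrt{\nu_C\operatorname{aut}C}\big)^{r_C}\ S_{\Gamma-\sum_Cr_CC}+o_{\mathbb P}(1).$$
Insert (7), and use the identities
$$\mathrm{He}_q(x+v)=\sum_r\binom qrv^r\,\mathrm{He}_{q-r}(x),\qquad\operatorname{aut}\Gamma=\prod_Cq_C!\,(\operatorname{aut}C)^{q_C}.$$
This gives (6). □

### 4.4 Proof of Theorem 2

We prove (a) and (b) in three steps. It suffices to show that every subsequence has a further subsequence along which the bounds hold.

*Step 1: the limit is an eigenfunction.* Pass to a subsequence along which $\beta_{\Gamma,\mathbf N}\to\beta_\Gamma$ for every $\Gamma$ in (3). Fix $\eta\in(0,1/2)$. There are finitely many types, and the proportions of variance within each type do not depend on $\mathbf N$. We can therefore choose a finite set $\mathcal P$ of patterns such that all the others together contribute at most $\eta\sigma_{\mathbf N}^2$ to the variance, for every $\mathbf N$. Then
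$$\beta:=\Big(\sum_{\Gamma\in\mathcal P}\beta_\Gamma^2\Big)^{1/2}\ge\sqrt{1-\eta}>2/3.$$
Let $\mathcal C$ consist of the components of the patterns in $\mathcal P$, and put
$$f=\beta^{-1}\sum_{\Gamma\in\mathcal P}\beta_\Gamma H_\Gamma.$$
This polynomial has degree at most $M$, and $\mathbb Ef(Z)^2=1$.

If $\beta_\Gamma\ne0$, formula (3) shows that $\sigma_{\mathbf N}^2N^\Gamma$ has a finite positive limit. Thus
$$\sum_{x\in\Gamma}\log N_{k(x)}=-\log\sigma_{\mathbf N}^2+O(1). \tag{8}$$
Let $\mathcal K$ be the set of stages occurring in patterns with $\beta_\Gamma\ne0$. Along a further subsequence, the limits
$$\gamma_k=\lim\frac{\log N_k}{\max_{l\in\mathcal K}\log N_l}\in[0,1],\qquad k\in\mathcal K,$$
exist, and at least one equals 1. Set $\gamma_k=0$ for the other stages. By (8), the sum $\sum_{x\in\Gamma}\gamma_{k(x)}$ has a common value $\lambda$ for all $\Gamma$ with $\beta_\Gamma\ne0$. One of these patterns contains a stage with $\gamma_k=1$, so $\lambda\ge1$. The subsequence and $\lambda$ do not depend on $\eta$.

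Let $a_C=\sum_{x\in C}\gamma_{k(x)}\le\nu_C$. Since $\mathrm{He}_q''-x\,\mathrm{He}_q'=-q\,\mathrm{He}_q$, the operator of Section 4.1 satisfies
$$\mathcal Lf=-\lambda f.$$

*Step 2: from nodal distance to coverage.* Fix $\varepsilon\in(0,1)$, and let $\rho$ be as in Proposition 3. Note that $\|Dt\|_*=\|t\|$. If $\rho(x)<z$, continuity gives a rational vector $t$ with $\|t\|<z$ and $\beta f(x+Dt)>\varepsilon/2$. Hence there is a finite set $\mathcal T$ of such vectors with
$$\mathbb P\Big(\max_{t\in\mathcal T}\beta f(Z+Dt)>\varepsilon/2\Big)\ge\mathbb P(\rho(Z)<z)-\eta.$$

By (3), Lemma 4(ii) and Lemma 6, simultaneously for $t\in\mathcal T$,
$$T(w(t))/\sigma_{\mathbf N}=\beta f(Z_{\mathbf N}+Dt)+r_{\mathbf N}(w(t))+o_{\mathbb P}(1),$$
where $r_{\mathbf N}(w)$ is the part of (3) coming from patterns outside $\mathcal P$. Lemma 4(i) gives
$$\mathbb E\sup_{\|w-1\|\le z}r_{\mathbf N}(w)^2\le2^Me^{z^2}\eta,$$
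a bound that does not depend on $\mathcal T$.

With probability tending to one, every $t\in\mathcal T$ satisfies $\|w(t)-1\|\le z$, $B(w(t))>0$ and $U_{\mathbf N}(w(t))\in\mathcal I_z$. On this event, $T(w(t))>0$ implies $U^+>\mu$. Apply the portmanteau theorem to $Z_{\mathbf N}$, and Markov's inequality to $r_{\mathbf N}$ at level $\varepsilon/4$. We obtain
$$\limsup\mathbb P(U^+\le\mu)\le\mathbb P(\rho(Z)\ge z)+\eta+16\cdot2^Me^{z^2}\eta/\varepsilon^2. \tag{9}$$
The same inequality holds for $\mathbb P(U^-\ge\mu)$, with $\rho$ defined from $-f$.

*Step 3: conclusion of (a) and (b).* For (b), add the two versions of (9) and apply Proposition 3(i) to $f$ and $-f$. Since $\lambda\ge1$ and $\mathbb P(f<0)+\mathbb P(f>0)\le1$, the two nodal probabilities sum to at most $\operatorname{sech}^2z+2\delta(\varepsilon)$. Let $\eta\to0$ and then $\varepsilon\to0$.

For (a), Assumption 1 gives $\gamma_k=1$ on $\mathcal K$. Every pattern with $\beta_\Gamma\ne0$ then has exactly $\lambda$ vertices, so $\lambda$ is an integer. Take $\varepsilon$ small enough that $\delta(\varepsilon)\le10^{-4}$.

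* If $\lambda=1$, then $f$ is a linear form of unit norm in coordinates with $\nu_C=1$. Hence $\mathbb P(\rho(Z)\ge z)=\Phi(\varepsilon-z)$.
* If $\lambda=2$, then $f$ is a linear form in the coordinates with $\nu_C=2$, plus a centered quadratic form in those with $\nu_C=1$. After diagonalizing, $f(Z)$ has the law of $s_0W_0+\sum_{i\ge1}s_i(W_i^2-1)/\sqrt2$, where the $W_i$ are independent standard normals and $\sum_{i\ge0}s_i^2=1$. Thus $\mathbb Ef^4=3+12\sum_{i\ge1}s_i^4\le15$, and Proposition 3(ii) applies.
* If $\lambda\ge3$, Proposition 3(ii) applies directly.

In every case $\mathbb P(\rho(Z)\ge z)\le\Phi(\varepsilon-z)$, for both $f$ and $-f$. Let $\eta\to0$ and then $\varepsilon\to0$ in (9). The two-sided statement follows because $\mathcal I_z$ is an interval.

*Part (c).* By (2) and Lemma 4(ii), $B\ge1/2$ on $\mathcal W_z$ for large $n$. Then $U^+-U^-\le4\sup_{\mathcal W_z}|T|$, and Lemma 4 gives the claim.

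*Part (d).* Put $x_j=A_{\{j\}}/\sigma_{\mathbf N}$. By Lemma 4, uniformly over $w=1+u\in\mathcal W_z$,
$$\frac{U_{\mathbf N}(w)-\mu}{\sigma_{\mathbf N}}=\sum_jx_j+\sum_jx_ju_j+o_{\mathbb P}(1).$$
Within each stage, the $x_j$ are a common deterministic multiple of i.i.d. centered variables with a fixed square-integrable law. Hence $\sum_jx_j$ is asymptotically standard normal, while $\|x\|\to1$ and $\max_j|x_j|\to0$ in probability. It remains to show that $\sup_{\mathcal W_z}\sum_jx_ju_j\to z$.

For the lower bound, take $z'<z$, and let $u$ be $z'x$ centered within each stage. This choice is feasible with probability tending to one, and $\sum_jx_ju_j\to z'$.

For the upper bound, fix $\eta>0$, and choose $\eta'>0$ such that $t^2\le(1+\eta)^2\phi(1+t)$ for $|t|\le\eta'$. The coordinates with $|u_j|\le\eta'$ contribute at most $(1+\eta)z\|x\|$. By (2), the others contribute at most $\max_j|x_j|\,R^2/\eta'=o_{\mathbb P}(1)$. The lower endpoint is treated by changing signs. □

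## 5 REWEIGHTED BOUNDS ON THE OPTIMALITY GAP

We return to the setting of Section 2. Let $\Delta_{\mathbf N}(\theta;w)$ be the mean of $\Delta(\theta;\cdot)$ when the stages are independent and stage $k$ puts mass $w_{(k,i)}/N_k$ on its $i$-th observation. Define
$$G^{\rm RW}=\sup_{w\in\mathcal W_z}\ \sup_{\theta\in\Theta}\Delta_{\mathbf N}(\theta;w).$$
This is the largest gap of $\hat\theta$ among the reweighted problems. It is the multistage form of the bound of Lam and Zhou (2017).

The weights can be eliminated. Let $\hat E_k$ denote averaging over the observations of stage $k$. For a set $L$ of stages, put $N_L=\prod_{k\in L}N_k$ and
$$\hat\Delta_L(\theta;\cdot)=\prod_{k\in L}(\mathrm{Id}-\hat E_k)\prod_{k\notin L}\hat E_k\ \Delta(\theta;\cdot),\qquad\hat\sigma_r^2(\theta)=\sum_{|L|=r}\frac1{N_L^2}\sum_{i_L}\hat\Delta_L(\theta;i_L)^2, \tag{10}$$
where $i_L=(i_k)_{k\in L}$ ranges over observation indices. The $\hat\Delta_L$ are the analysis-of-variance components of the table of cost differences. For $r=1$, formula (10) agrees with (1).

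---

**Algorithm 1** Interaction-Corrected Gap Bound

1. Input the samples, the candidate $\hat\theta$ and $\alpha\in(0,0.1]$. Set $z=\Phi^{-1}(1-\alpha)$.
2. Using (10), form the margin
$$\mathcal M(\theta)=\sum_{r=1}^c\frac{z^r}{\sqrt{r!}}\,\hat\sigma_r(\theta).$$
3. Return $G^{\rm IC}=\sup_{\theta\in\Theta}\{\Delta_{\mathbf N}(\theta)+\mathcal M(\theta)\}$.

---

The first term of $\mathcal M$ is the MSRP margin. If a supremum over $\Theta$ is not measurable, coverage below is understood in inner probability.

**Theorem 7** (Valid Gap Bounds) Assume stagewise independence and a fixed horizon. Let $\alpha\in(0,0.1]$ and $z=\Phi^{-1}(1-\alpha)$.

(a) Let $\Theta$ be any policy class containing a minimizer $\theta^*$ of $\mu(\cdot)$ with $\mathbb E\Delta(\theta^*;\xi)^2<\infty$. Under Assumption 1,
$$\liminf\mathbb P(G\le G^{\rm RW})\ge1-\alpha,\qquad\liminf\mathbb P(G\le G^{\rm IC})\ge1-\alpha.$$
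Without Assumption 1, both conclusions hold when $z$ is replaced by $\operatorname{arcosh}(\alpha^{-1/2})$.

(b) Let $\hat s^2(\theta)$ be the empirical variance of $\Delta(\theta;\cdot)$ over all combinations of observations. For every horizon and all sample sizes,
$$0\le\mathcal M(\theta)-z\hat\sigma_1(\theta)\le\hat s(\theta)\big(e^{z^2/n}-1-z^2/n\big)^{1/2}.$$

(c) Suppose that $\Theta$ is a compact metric space, that $h$ is continuous in $\theta$ and dominated by a square-integrable function, and that the optimal policy is unique. Then $G^{\rm IC}=G^{\rm MSRP}+o_{\mathbb P}(n^{-1/2})$.

*Proof.* (a) We have $G^{\rm RW}\ge\sup_w\Delta_{\mathbf N}(\theta^*;w)$. The right side is the endpoint $U^+$ for the kernel $\Delta(\theta^*;\cdot)$, whose mean is $G$. If this kernel is almost surely constant, coverage is immediate. Otherwise apply Theorem 2(a), or Theorem 2(b) for arbitrary sample sizes.

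For $G^{\rm IC}$, take $\phi(t)=(t-1)^2$ and $w=1+u\in\mathcal W_z$. Each $\hat\Delta_L$ averages to zero in each of its indices, so
$$\Delta_{\mathbf N}(\theta;w)=\Delta_{\mathbf N}(\theta)+\sum_{L\ne\emptyset}\frac1{N_L}\sum_{i_L}\hat\Delta_L(\theta;i_L)\prod_{k\in L}u_{(k,i_k)}.$$
Let $u_k$ be the stage-$k$ part of $u$. By Cauchy–Schwarz, the terms with $|L|=r$ sum to at most
$$\hat\sigma_r(\theta)\Big(\sum_{|L|=r}\prod_{k\in L}\|u_k\|^2\Big)^{1/2}\le\hat\sigma_r(\theta)\frac{\|u\|^r}{\sqrt{r!}}.$$
Since $\|u\|\le z$, we get $G^{\rm IC}\ge G^{\rm RW}$ for this divergence.

(b) The components $\hat\Delta_L$ are orthogonal under the product of the empirical distributions. Therefore $\sum_rn^r\hat\sigma_r^2(\theta)\le\hat s^2(\theta)$. Apply Cauchy–Schwarz to the terms of $\mathcal M$ with $r\ge2$.

(c) We use Theorem 3 and Corollary 5 of Yan and Lam (2024), which are unaffected by Proposition 1. Under the present hypotheses they give, uniformly in $\theta$ and in probability,
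$$\Delta_{\mathbf N}(\theta)\to\mu(\hat\theta)-\mu(\theta),\qquad\frac1{N_k}\sum_i\big(\Delta_{k,i}(\theta)-\Delta_{\mathbf N}(\theta)\big)^2\to\operatorname{Var}\mathbb E[\Delta(\theta;\xi)\mid\xi^{(k)}].$$
Both limits are continuous in $\theta$ by dominated convergence. The dominating function also gives $\sup_\theta\hat s(\theta)=O_{\mathbb P}(1)$. By (b), $\mathcal M=z\hat\sigma_1+O_{\mathbb P}(1/n)$ uniformly, and in particular $\mathcal M\to0$ uniformly.

Let $\tilde\theta$ attain $G^{\rm IC}$. Then both $\tilde\theta$ and $\theta_{\mathbf N}$ converge in probability to the unique optimum. It follows that
$$0\le G^{\rm IC}-G^{\rm MSRP}\le z\big(\hat\sigma_1(\tilde\theta)-\hat\sigma_1(\theta_{\mathbf N})\big)+O_{\mathbb P}(1/n)=o_{\mathbb P}(n^{-1/2}).\qquad\square$$

Part (a) allows $\Theta$ to be the class of all nonanticipative policies, although the tightness of the bound depends on how much the class overfits. By (b), the terms added to the MSRP margin total at most about $z^2\hat s(\theta)/(\sqrt2\,n)$, with a coefficient free of the horizon. By (c), the correction costs nothing to first order in regular problems.

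Three questions remain open here. We have not settled whether the standard calibration is valid without Assumption 1. Our coverage results do not treat distributions or horizons that change with the sample size. Finally, both gap bounds require a global optimization that may be nonconvex, and we give no guarantee on its computational cost.
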